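# Sharp Convergence and Screening Rates for the Generalized Conditional Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized conditional gradient method (gCGM) minimizes a smooth convex loss plus a convex function of an atomic gauge. For finitely many atoms and step size $2/(t+1)$, Sun and Bach proved an $O(1/t)$ rate and safe support identification in $O(1/\delta^2)$ iterations, where $\delta$ is the distance to degeneracy. We show that, under quadratic growth, the same iterates have objective error $O(1/t^2)$ and last-iterate gap $O(1/t)$. We need no second derivatives, strong convexity or strict complementarity, and the constants do not depend on $\delta$. The rates hold for almost every linear perturbation of any problem in the original class, and for least squares and logistic regression with any design matrix when the penalty is active. For these linear models, a new safe rule identifies the support in $O(1/\delta)$ iterations. Examples show that these orders are attained, and that no growth condition of order larger than two gives $O(1/t^2)$.

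## 1 Introduction

Conditional gradient methods build a sparse solution one atom at a time. Their generalized form applies to

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x):=f(x)+h(x),\qquad h(x)=\phi(\kappa(x)),\tag{1}$$

where $f$ is smooth and convex, $\kappa$ is the gauge of a finite set of atoms, and $\phi$ is convex and nondecreasing. Starting from $x_1\in\operatorname{dom}h$, the gCGM computes

$$z_t=-\nabla f(x_t),\qquad s_t\in\underset{s}{\operatorname{argmax}}\ \langle z_t,s\rangle-h(s),\qquad x_{t+1}=(1-\theta_t)x_t+\theta_ts_t,\tag{2}$$

with $\theta_t=2/(t+1)$ and arbitrary tie-breaking. When $\phi$ is the indicator of $[0,1]$, this is the Frank–Wolfe method on a polytope.

Sun and Bach [18] proved that the objective error and the smallest gap observed so far are $O(1/t)$. In their experiments the squared gradient error decayed much faster than the gap, which made their screening rule conservative. We prove the faster decay and give a safe rule that benefits from it.

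### 1.1 Related work

**Penalized conditional gradient methods.** The $O(1/t)$ and $O(1/\delta^2)$ bounds of [18] also appear in its extension to reweighted penalties [19]. Zhao [22] studies gap rates for generalized Frank–Wolfe under a weak growth condition. Modified algorithms, such as those with away or corrective steps, can converge linearly [14]. Our subject is the unmodified iteration (2).

**Fast rates on polytopes.** In the constrained case, Bach [2] and Wirth et al. [20, 21] obtain $O(1/t^2)$ with predetermined steps. For boundary solutions they assume nondegeneracy.

The closest result to ours is due to Harks [10], who removes nondegeneracy. He proves $O(1/t)$ distance and gap bounds for monotone variational inequalities on polytopes, and for minimization his estimates imply $O(1/t^2)$ objective error. In that setting he needs $f\in C^2$, with a Hessian that is positive definite along the whole face exposed by the optimal gradient. His constant depends on the instance, through the time at which the oracle identifies this face. For linear operators, Harks and Prochno [12] bound the constant in terms of $\delta$ and the depth of the solution in its face. These papers cover nonsymmetric operators, which we do not. Their theorems concern constraints, and do not give constants that stay bounded as $\delta\to0$.

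**Perceptron cycling.** Block and Levin [3] proved that perceptron iterates stay bounded, and Gelfand et al. [9] applied this to herding. Harks [10] reduces Frank–Wolfe to a linear cycling theorem by Taylor expansion. Amaldi and Hauser [1] prove cycling bounds with intersections of cylinders, and Harks [11] does so with cuts whose depth is graded by dimension. The potential in our Lemma 3 is a nonlinear counterpart of those constructions.

**Safe screening.** Safe rules originate with El Ghaoui et al. [7] and gap-based rules with Fercoq et al. [8]. Ndiaye et al. [16] study their identification complexity. Massias et al. [15] showed that a better dual point accelerates screening. Their point comes from extrapolation, and ours from a projection.

### 1.2 Contributions

- **Convergence.** For every penalty allowed in [18], quadratic growth gives objective error $O(1/t^2)$ and last-iterate gap $O(1/t)$ (Theorem 1). Even for Frank–Wolfe on polytopes this goes beyond [10]: no Hessian is needed, and the constant is explicit and independent of $\delta$ and of the position of the solution in its face.
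- **Screening.** For linear models the same rates hold without uniqueness of the solution (Theorem 2). A computable gap of the same order as the objective error then gives safe identification in $O(1/\delta)$ iterations (Theorem 3).
- **Sharpness.** All three orders are attained on a family where the rule of [18] needs $\Omega(1/\delta^2)$ iterations. Without a growth assumption, no rate $O(t^{-1-\epsilon})$ holds (Section 4).

The statements of Sections 2 and 3 are proved in the appendices.

## 2 Preliminaries

### 2.1 Atoms and penalties

Norms are Euclidean. Let $\mathcal P_0\subset\mathbb R^d$ be finite, $\bar{\mathcal P}_0=\mathcal P_0\cup\{0\}$ and $\mathcal P=\operatorname{conv}\bar{\mathcal P}_0$. The gauge and the support function are

$$\kappa(x)=\min\Big\{\sum_{p\in\mathcal P_0}c_p:\ c\ge0,\ \sum_p c_pp=x\Big\},\qquad \sigma(z)=\max_{p\in\bar{\mathcal P}_0}\langle z,p\rangle .$$

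A *support* of $x$ is the set of atoms with $c_p>0$ in a minimizing decomposition. The following assumption is in force throughout.

**Assumption 1.** The function $f$ is convex with $L$-Lipschitz gradient. The function $\phi:\mathbb R_+\to\mathbb R_+\cup\{+\infty\}$ is closed, convex, nondecreasing and finite at $0$, and $\phi(\xi)\ge\mu_\phi\xi^2-\phi_0$ for some $\mu_\phi>0$ and $\phi_0$.

This is the setting of [18]. There smoothness is measured in the symmetrized gauge, which on the span of the atoms changes only the value of $L$.

### 2.2 Errors and iterates

Since $h$ grows quadratically, $\partial h^*(z)=\operatorname{argmax}_s\langle z,s\rangle-h(s)$ is never empty, and (1) has a minimizer $x^*$. Put $z^*=-\nabla f(x^*)$, so that $x^*\in\partial h^*(z^*)$. The error $\Delta(x)=F(x)-F(x^*)$ is the sum of the two nonnegative terms

$$B(x)=f(x)-f(x^*)+\langle z^*,x-x^*\rangle,\qquad H(x)=h(x)-h(x^*)-\langle z^*,x-x^*\rangle .$$

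With $z=-\nabla f(x)$, the usual duality gap is $\operatorname{gap}(x)=h(x)+h^*(z)-\langle z,x\rangle$. Along (2),

$$\operatorname{gap}(x_t)=\langle z_t-z^*,s_t-x_t\rangle+H(x_t)-H(s_t).\tag{3}$$

Setting $W_t=t(t-1)/2$, we have $1-\theta_t=W_t/W_{t+1}$ and

$$W_tx_t=\sum_{i=1}^{t-1}i\,s_i.\tag{4}$$

**Property 1 (Bounded iterates).** There is $M>0$ that bounds $\|x^*\|$, $\kappa(s_t)$, $\|s_t-x^*\|$ and $\|x_t-x^*\|$ for all $t$. It depends only on $\mathcal P_0$, $L$, $\mu_\phi$, $\phi_0+\phi(0)$, and upper bounds on $\|\nabla f(0)\|$ and $\|x_1\|$.

### 2.3 Direction sets

For a general $\phi$ the oracle has infinitely many possible outputs. Its changes are nevertheless governed by finitely many directions.

**Definition 1.** A finite, symmetric, spanning set $V$ of unit vectors is a *direction set* for a closed convex function $h$ if

$$s-s'\in\operatorname{cone}\{v\in V:\langle z-z',v\rangle\ge0\}\qquad\text{whenever } s\in\partial h^*(z),\ s'\in\partial h^*(z').\tag{5}$$

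We write $\mathcal L$ for the family of subspaces spanned by subsets of $V$, including $\{0\}$, and set

$$\gamma=\min\{\operatorname{dist}(v,S):S\in\mathcal L,\ v\in V\setminus S\}\in(0,1].$$

We also use the lifted penalty $\bar h(x,\xi)$, equal to $\phi(\xi)$ if $\xi\ge0$ and $x\in\xi\mathcal P$, and to $+\infty$ otherwise.

**Property 2 (Directions of gauge penalties).** Both $h$ and $\bar h$ have direction sets that depend only on $\mathcal P_0$. For $h$ one can take the normalized nonzero differences of points of $\bar{\mathcal P}_0$, completed to a symmetric spanning set if necessary.

**Example: $\ell_1$ norm.** Here $V$ consists of the vectors $\pm e_i$ and $(\pm e_i\pm e_j)/\sqrt2$. Every hyperplane in $\mathcal L$ has a normal in $\{0,\pm1\}^d$, so $\gamma\ge1/\sqrt{2d}$.

### 2.4 Growth conditions

**Assumption 2 (Quadratic growth).** For some $\mu\in(0,L]$, we have $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$ whenever $\|x-x^*\|\le M$.

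By convexity, growth on any neighborhood of $x^*$ implies this with a smaller $\mu$; see (9). In the constrained case, the Hessian condition of [10] implies Assumption 2 by second-order sufficiency. The converse fails even for quadratics, as $(x^{(1)}+x^{(2)})^2$ on $[0,1]^2$ shows.

The next property is a standard consequence of Alexandrov's theorem; compare [5].

**Property 3 (Growth is generic).** Under Assumption 1, the problem with loss $f-\langle c,\cdot\rangle$ satisfies Assumption 2 for Lebesgue-almost every $c\in\mathbb R^d$.

Linear models may have many solutions, so we treat them separately.

**Assumption 3 (Linear model).** We have $f(x)=g(Ax)$, where $g:\mathbb R^n\to\mathbb R$ is convex with $L_g$-Lipschitz gradient. With $y^*=Ax^*$ and $\zeta^*=-\nabla g(y^*)$, there are $\mu_g,r>0$ such that

$$G(y):=g(y)-g(y^*)+\langle\zeta^*,y-y^*\rangle\ge\tfrac{\mu_g}2\|y-y^*\|^2\qquad\text{for }\|y-y^*\|\le r.$$

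Moreover $\sigma^*:=\sigma(z^*)>0$.

The condition on $g$ holds for the squared and logistic losses, whatever the matrix $A$. It also holds for any strongly convex $f$, with $A=I$. The condition $\sigma^*>0$ says that the penalty is active: it fails only if $x^*$ minimizes $f$ over the whole cone generated by the atoms.

Under Assumption 3, a constant is called *uniform* if it depends only on $A,\mathcal P_0,L_g,\mu_g,r,M$, an upper bound on $\|\zeta^*\|$ and a positive lower bound on $\sigma^*$.

## 3 Main results

The results rest on three observations.

- While $\|x_t-x^*\|\le R/t$, a cycling argument keeps $B(x_t)$ below a small multiple of $R^2/t^2$, provided $R$ is large.
- The resulting bound on the gradient error controls $H(x_t)$ in the same way. Quadratic growth then keeps the next iterate within $R/(t+1)$ of $x^*$.
- The usual gap can be much larger than the error, because the gradient breaks ties between optimal atoms. Restoring those ties removes the loss.

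**Theorem 1 (Convergence).** Under Assumptions 1 and 2, let

$$R=M\Big(\frac{2^{14}\,dL}{\gamma^2\mu}\Big)^{2^d}.$$

Then, for every $t\ge2$,

$$\Delta(x_t)\le\frac{\mu R^2}{8t^2},\qquad \|x_t-x^*\|\le\frac R{2t},\qquad \operatorname{gap}(x_t)\le\frac{LMR}t+\frac{\mu R^2}{8t^2}.$$

If $f$ is $\mu$-strongly convex, then also $\Delta(x_t)\le22\,d\,K^{d+1/2}LM^2/t^2$, where $K=17L/(\gamma^2\mu)$.

By Property 3, Assumption 1 alone gives these rates for almost every linear perturbation of the loss.

**Theorem 2 (Convergence for linear models).** Under Assumptions 1 and 3, there is a uniform $C$ such that, for every $t\ge2$,

$$\Delta(x_t)\le C/t^2,\qquad\|Ax_t-Ax^*\|\le C/t,\qquad\operatorname{gap}(x_t)\le C/t.$$

To screen at this speed we need a better certificate. For $f=g\circ A$, the dual objective is

$$J(\zeta)=-g^*(-\zeta)-\phi^*(\sigma(A^\top\zeta)),\qquad \phi^*(\nu)=\sup_{\xi\ge0}\ \nu\xi-\phi(\xi).$$

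Define the *slack* of an atom as $\ell_p(z)=\sigma(z)-\langle z,p\rangle$. Given $x$, let $\zeta=-\nabla g(Ax)$, and list $\bar{\mathcal P}_0$ as $p_1,p_2,\dots$ in order of increasing $\ell_p(A^\top\zeta)$. Let $\zeta^k$ be the projection of $\zeta$ onto the orthogonal complement of $\{A(p_i-p_1):i\le k\}$. This is the closest dual point at which the first $k$ atoms tie. The *refined gap* is

$$\operatorname{rgap}(x)=F(x)-\max_k\ \sup_{\tau\ge0}\ J(\tau\zeta^k).\tag{6}$$

**Lemma 1 (Refined gap matches the error).** We always have $\Delta(x)\le\operatorname{rgap}(x)\le\operatorname{gap}(x)$. Under Assumption 3, there are uniform $c,C>0$ such that $\operatorname{rgap}(x)\le C\Delta(x)$ whenever $\Delta(x)\le c$.

Starting from $\mathcal S_0=\mathcal P_0$, obtain $\mathcal S_t$ by deleting from $\mathcal S_{t-1}$ every atom with

$$\ell_p(z_t)>D\sqrt{2L_g\operatorname{rgap}(x_t)},\qquad D=\operatorname{diam}(A\mathcal P).\tag{7}$$

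Let

$$\mathcal S^*=\{p\in\mathcal P_0:\ell_p(z^*)=0\},\qquad\delta=\min_{p\in\mathcal P_0\setminus\mathcal S^*}\ell_p(z^*).$$

For problems that are nondegenerate in the sense of [18], $\mathcal S^*$ is the support of $x^*$ and $\delta$ is the degeneracy parameter of that paper.

**Theorem 3 (Screening and support identification).** If $g$ is convex with $L_g$-Lipschitz gradient, rule (7) is safe: $\mathcal S_t\supseteq\mathcal S^*$, and $\mathcal S^*$ contains every support of every minimizer. Under Assumption 3, there is a uniform $C$ such that

$$\mathcal S_t=\mathcal S^*\qquad\text{for all }t\ge C(1+1/\delta).$$

*Remark (Cost).* The rule uses neither $\mu_g$ nor $\gamma$. Evaluating (6) takes one sort, one Gram–Schmidt sweep, and at most $\operatorname{rank}A+1$ scalar concave maximizations. Inexact maximization is still safe. Applying the rule only when $t$ is a power of two at most doubles the iteration bound.

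*Remark (Dimension).* The constants are exponential or doubly exponential in the dimension. The improvement is therefore in $t$ and $\delta$, for fixed atoms and design. Some dependence on dimension is unavoidable, since on the simplex the error can be of order $1/t$ for $t\le d/2$ [13].

## 4 Examples

Both examples take $\phi$ to be the indicator of $[0,1]$, with an oracle that returns atoms.

### 4.1 The orders are attained

Let $\mathcal P_0=\{e_1,e_2,e_3\}$, $A=I$, $x_1=e_1$ and

$$f(x)=\tfrac12\big\|x-(\tfrac32,\tfrac32,1-\delta)\big\|^2,\qquad0<\delta<1.$$

Then $x^*=(\frac12,\frac12,0)$ and $z^*=(1,1,1-\delta)$. By induction the iterates have the form

$$x_t=\big(\tfrac{1+\rho_t}2,\tfrac{1-\rho_t}2,0\big),\qquad z_t=\big(1-\tfrac{\rho_t}2,\,1+\tfrac{\rho_t}2,\,1-\delta\big),\qquad W_{t+1}\rho_{t+1}=W_t\rho_t-t\operatorname{sign}\rho_t .$$

Hence $W_t|\rho_t|=\lfloor t/2\rfloor$, and $1/t\le|\rho_t|\le1/(t-1)$ for $t\ge2$. Direct computation gives

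$$\Delta(x_t)=\frac{\rho_t^2}4,\qquad\operatorname{gap}(x_t)=\frac{|\rho_t|(1+|\rho_t|)}2,\qquad\ell_{e_3}(z_t)=\delta+\frac{|\rho_t|}2 .$$

So the orders in Theorems 1 and 2 are exact.

The rule of [18] removes $e_3$ when $\ell_{e_3}(z_t)>2\sqrt{\operatorname{gap}(x_t)}$. This forces $\delta>(\sqrt2-\frac12)\sqrt{|\rho_t|}$, and thus $t>0.8/\delta^2$.

The threshold in (7) is at least $2\sqrt{\Delta(x_t)}=|\rho_t|$. It equals $|\rho_t|$ when $|\rho_t|<2\delta$, because then $\zeta^2=z^*$. So (7) holds for $e_3$ exactly when $|\rho_t|<2\delta$, which first happens at $t=1/(2\delta)+O(1)$.

### 4.2 Weaker growth does not suffice

Fix $\nu>2$. Let $\mathcal P_0=\{(1,1),(-1,1),(0,-1)\}$ and $f(a,b)=a^2/2+\psi(b)$, where $\psi(b)=|b|^\nu/\nu$ on $[-1,1]$, extended by its tangent lines. Assumption 1 holds, $x^*=0$, and $F$ has growth of order $\nu$. Start at $(\frac12,0)$ and write $x_t=(a_t,b_t)$. We claim that

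$$\Delta(x_t)\ge\nu^{-1}(10t)^{-\nu/(\nu-1)}\qquad\text{for infinitely many }t.$$

The oracle returns either the upper atom $(-\operatorname{sign}a_t,1)$ or the lower atom $(0,-1)$. The latter requires $2\psi'(b_t)\ge|a_t|$.

Put $U_t=W_t|a_t|$, so that $U_2=1$. A lower step leaves $U_t$ unchanged, and an upper step replaces it by $t-U_t$. In particular $0<U_t<t$ for all $t\ge2$. Two successive upper steps, at times $t<t'$, raise $U$ by $t'-t\ge1$. Thus $U\ge\lfloor N/2\rfloor$ after $N$ upper steps.

The classical $O(1/t)$ bound [13] gives $b_t\to0$. By (4), the upper steps before time $t$ then have total weight $(\frac12+o(1))W_t$, so there are at least $(\frac14-o(1))t$ of them. It follows that $|a_t|\ge1/(5t)$ for large $t$. Lower steps also occur infinitely often, and at each late one we have $b_t>0$ and $b_t^{\nu-1}\ge1/(10t)$. This proves the claim.

The exponent $\nu/(\nu-1)$ is below $2$ for every $\nu>2$, and it tends to $1$ as $\nu\to\infty$.

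## 5 Conclusion

With finitely many atoms and quadratic growth, the standard gCGM converges as $1/t^2$, uniformly as the problem approaches degeneracy. Together with the refined gap, this uniformity reduces safe identification for linear models from $1/\delta^2$ to $1/\delta$ iterations. We do not know whether the constants can be made polynomial in $d$, $1/\gamma$ and $L/\mu$.

## Appendix A. Helpful facts

If $b$ is convex with $L$-Lipschitz gradient, we have the standard inequality

$$b(x)-b(y)-\langle\nabla b(y),x-y\rangle\ge\frac1{2L}\|\nabla b(x)-\nabla b(y)\|^2.\tag{8}$$

If $b$ is convex, $b(0)=0$, and $b(y)\ge\frac\mu2\|y\|^2$ for $\|y\|\le r$, then convexity along rays gives

$$b(y)\ge\tfrac\mu2\|y\|\min\{r,\|y\|\}\qquad\text{for all }y.\tag{9}$$

**Lemma 2 (The oracle).**

(a) The set $\partial\bar h^*(z,\omega)$ consists of the pairs $(\xi\hat s,\xi)$, where $\hat s$ maximizes $\langle z,\cdot\rangle$ over $\mathcal P$ and $\xi\ge0$ maximizes $\xi(\sigma(z)+\omega)-\phi(\xi)$.

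(b) If $s\in\partial h^*(z)$, then $(s,\kappa(s))\in\partial\bar h^*(z,0)$ and

$$\langle z,s\rangle=\kappa(s)\sigma(z)=\phi(\kappa(s))+\phi^*(\sigma(z)).$$

Every atom in a support of $s$ has $\ell_p(z)=0$.

(c) For $t\ge2$, $\phi$ has a nonnegative subgradient at every point of $[0,\max_{i<t}\kappa(s_i)]$, and $\partial h(x_t)\ne\emptyset$.

*Proof.* For (a), maximize first over $s\in\xi\mathcal P$ and then over $\xi$.

For (b), apply (a), using $h(s)=\bar h(s,\kappa(s))=\min_\xi\bar h(s,\xi)$. A minimizing decomposition of $s$ satisfies $\sum_pc_p\ell_p(z)=\kappa(s)\sigma(z)-\langle z,s\rangle=0$, which gives the last claim.

For (c), we have $0\in\partial\phi(0)$ and, by (b), $\sigma(z_i)\in\partial\phi(\kappa(s_i))$. The points in between are interior to $\operatorname{dom}\phi$, and $\phi$ is nondecreasing. By (4), $\kappa(x_t)$ lies in the stated interval. Take $0\le\nu\in\partial\phi(\kappa(x_t))$ and $w\in\partial\kappa(x_t)$, which exists because $\kappa$ is polyhedral. Then $\nu w\in\partial h(x_t)$. ∎

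## Appendix B. Proofs from Section 2

**Proof of Property 1.** Here $C$ denotes constants depending only on the listed data. Let $\rho>0$ bound the norms of the atoms, so that $\|x\|\le\rho\kappa(x)$. Put $c=\phi_0+\phi(0)$ and $E(x)=F(x)-F(0)$. Comparing $s_t$ with $0$ in (2) gives

$$\mu_\phi\kappa(s_t)^2\le c+\rho\|\nabla f(x_t)\|\,\kappa(s_t),$$

so $\kappa(s_t)\le C(1+\|x_t\|)$. Convexity of $f$ gives

$$E(x)\ge\mu_\phi\|x\|^2/\rho^2-\|\nabla f(0)\|\,\|x\|-c,$$

so $\|x\|^2\le C(1+E(x)_+)$. In particular $\|x^*\|\le C$.

By smoothness of $f$ and convexity of $h$,

$$F(x_{t+1})\le(1-\theta_t)F(x_t)+\theta_t\big[f(x_t)-\langle z_t,s_t-x_t\rangle+h(s_t)\big]+\tfrac L2\theta_t^2\|s_t-x_t\|^2.$$

Replacing $s_t$ by $0$ can only increase the bracket, so the bracket is at most $F(0)$. Hence

$$E(x_{t+1})\le(1-\theta_t)E(x_t)+C\theta_t^2(1+\|x_t\|^2).$$

As $\theta_1=1$, this gives $E(x_2)\le C$. For $t\ge2$ it gives $1+E(x_{t+1})_+\le(1+C\theta_t^2)(1+E(x_t)_+)$. Since $\sum_t\theta_t^2<\infty$, the values $E(x_t)$, $t\ge2$, are bounded above. The stated bounds follow. ∎

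**Proof of Property 2.** Take $(\xi\hat s,\xi)\in\partial\bar h^*(z,\omega)$ and $(\xi'\hat s',\xi')\in\partial\bar h^*(z',\omega')$ as in Lemma 2(a). Condition (5) is unchanged when the two pairs are swapped, so assume $\xi\ge\xi'$. The difference of the two points is

$$\xi'(\hat s-\hat s',0)+(\xi-\xi')(\hat s,1).$$

Write $\hat s$ as a convex combination of points $p\in\bar{\mathcal P}_0$ with $\ell_p(z)=0$, and $\hat s'$ as one of points $q\in\bar{\mathcal P}_0$ with $\ell_q(z')=0$.

The first term is a nonnegative combination of vectors $(p-q,0)$, and $\langle z-z',p-q\rangle\ge0$.

The second term is a nonnegative combination of vectors $(p,1)$, and it is present only if $\xi>\xi'$. In that case, adding the optimality inequalities for $\xi$ and $\xi'$ gives $\sigma(z)+\omega\ge\sigma(z')+\omega'$. Therefore

$$\langle z-z',p\rangle+\omega-\omega'\ge\sigma(z)-\sigma(z')+\omega-\omega'\ge0.$$

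So the nonzero vectors $(p-q,0)$ and $\pm(p,1)$, normalized and completed to a symmetric spanning set, form a direction set for $\bar h$. For $h$, use Lemma 2(b), set $\omega=\omega'=0$ and drop the last coordinate. Note that $p=p-0$ is itself a difference of points of $\bar{\mathcal P}_0$. ∎

**Proof of Property 3.** Since $F$ grows quadratically at infinity, its conjugate $F^*$ is finite on $\mathbb R^d$. Alexandrov's theorem [6, §6.4] states that a finite convex function has a second-order expansion at almost every point. At such a point $c$, the vector $x_c=\nabla F^*(c)$ minimizes $F-\langle c,\cdot\rangle$, with value $-F^*(c)$. There are also $\Lambda,r>0$ with

$$F^*(c+w)\le F^*(c)+\langle x_c,w\rangle+\tfrac\Lambda2\|w\|^2\qquad\text{for }\|w\|\le r.$$

The Fenchel–Young inequality then gives

$$F(x)-\langle c,x\rangle+F^*(c)\ge\langle w,x-x_c\rangle-\tfrac\Lambda2\|w\|^2 .$$

For $\|x-x_c\|\le\Lambda r$, choose $w=(x-x_c)/\Lambda$ to obtain local quadratic growth. Then apply (9). ∎

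## Appendix C. The two parts of the error

**Lemma 3 (Smooth part).** Let $\alpha\in(0,1]$ and $R\ge M(41/(\gamma\alpha))^{2^d}$. If $\|x_t-x^*\|\le R/t$ for all $t\le T$, then

$$W_tB(x_t)\le L\alpha^2R^2\qquad\text{for all }t\le T.$$

*Proof.* Set $\alpha_d=\alpha$ and $\alpha_k=\gamma\alpha_{k+1}^2/41$ for $0\le k<d$. The sequence $(\alpha_k)$ increases with $k$, and $\alpha_k\le\gamma$ for $k<d$. Also

$$\alpha_0=(41/\gamma)(\gamma\alpha/41)^{2^d}\ge M/R.$$

The offsets $c_k=LR^2\alpha_k^2$ satisfy

$$c_{k+1}-c_k\ge40LR^2\alpha_k/\gamma.\tag{10}$$

Write $\tilde x_t=x_t-x^*$ and define

$$b_t(y)=B(x^*+y)+\tfrac L2\big(\|y\|-R/t\big)_+^2 .$$

This function is convex, coercive and nonnegative. It vanishes at $0$ and has $2L$-Lipschitz gradient. The gradient of its second term is $L(y-\pi(y))$, where $\pi$ projects onto the ball of radius $R/t$. Consequently

$$\langle\nabla b_t(y)-\nabla b_t(y'),y-y'\rangle\ge L\|y-y'\|\big(\|y-y'\|-2R/t\big).\tag{11}$$

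For $t\le T$ the hypothesis gives $b_t(\tilde x_t)=B(x_t)$ and $\nabla b_t(\tilde x_t)=z^*-z_t$.

Define the potential

$$m_t(S)=\min_{y\in\tilde x_t+S}b_t(y),\qquad\Psi_t=\max_{S\in\mathcal L}\big\{W_tm_t(S)+c_{\dim S}\big\}.$$

We prove by induction that $\Psi_t\le c_d$ for $t\le T$. The lemma then follows by taking $S=\{0\}$. The case $t=1$ holds because $W_1=0$.

Let $t<T$, let $S$ attain the maximum in $\Psi_{t+1}$, and put $k=\dim S$. If $k=d$, then $m_{t+1}(S)=0$ and we are done. Otherwise let $y$ attain $m_{t+1}(S)$, and put $u=\nabla b_{t+1}(y)$, so that $u\perp S$. We will use $(t+1)^2/4\le W_{t+1}<(t+1)^2/2$.

*Step 1: $u$ is close to $z^*-z_t$.* Comparing $S$ with $\{0\}$ in the maximum gives

$$b_{t+1}(\tilde x_{t+1})-b_{t+1}(y)\le c_k/W_{t+1}.$$

Since $u\perp\tilde x_{t+1}-y$, inequality (8) with constant $2L$ yields $\|u-(z^*-z_{t+1})\|\le4LR\alpha_k/(t+1)$. Moreover $\|z_{t+1}-z_t\|\le2LM\theta_t\le4LR\alpha_k/(t+1)$. Hence

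$$\|u-(z^*-z_t)\|\le\gamma\eta,\qquad\eta:=\frac{8LR\alpha_k}{\gamma(t+1)}.\tag{12}$$

*Step 2: if $v\in V$ and $\langle z_t-z^*,v\rangle\ge0$, then $\langle u,v\rangle\le0$.* Suppose not. Then (12) gives $0<\langle u,v\rangle\le\gamma\eta$. Thus $v\notin S$, and $S'=S+\mathbb Rv\in\mathcal L$ has dimension $k+1$. The projection of $u$ onto $S'$ has norm $\langle u,v\rangle/\operatorname{dist}(v,S)\le\eta$.

Let $y'$ attain $m_{t+1}(S')$. Since $y-y'\in S'$ and $\nabla b_{t+1}(y')\perp S'$, inequality (11) gives $\|y-y'\|\le2R/(t+1)+\eta/L$. By convexity, and because $\alpha_k\le\gamma$,

$$m_{t+1}(S)-m_{t+1}(S')\le\langle u,y-y'\rangle\le\eta\Big(\frac{2R}{t+1}+\frac\eta L\Big)\le\frac{80LR^2\alpha_k}{\gamma(t+1)^2}.$$

With (10), this gives $W_{t+1}\big(m_{t+1}(S)-m_{t+1}(S')\big)<c_{k+1}-c_k$, contradicting the choice of $S$.

*Step 3: the potential does not increase.* Step 2 and (5), applied to $s_t$ and $x^*$, give $\langle u,s_t-x^*\rangle\le0$. Let $w$ attain $m_t(S)$. From $\tilde x_{t+1}=(1-\theta_t)\tilde x_t+\theta_t(s_t-x^*)$ we get

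$$(1-\theta_t)w-y\in-\theta_t(s_t-x^*)+S.$$

Therefore

$$b_{t+1}((1-\theta_t)w)\ge b_{t+1}(y)-\theta_t\langle u,s_t-x^*\rangle\ge m_{t+1}(S).$$

On the other hand, $b_{t+1}((1-\theta_t)w)\le(1-\theta_t)b_t(w)$. For the first term of $b_{t+1}$, this follows from convexity and $B(x^*)=0$. For the second, it follows from $R/(t+1)\ge(1-\theta_t)R/t$.

Multiplying by $W_{t+1}$ gives $W_{t+1}m_{t+1}(S)\le W_tm_t(S)$. Hence $\Psi_{t+1}\le\Psi_t\le c_d$. ∎

The next lemma does not involve $f$, and we will apply it in two different spaces. Its proof starts from a sign-consistent decomposition, in the spirit of Rockafellar's elementary vectors [17].

**Lemma 4 (Penalty part).** Let $h$ be a closed convex function on $\mathbb R^d$ with a direction set $V$, and with $\partial h^*(z)\neq\emptyset$ for all $z$. Let $x^*\in\partial h^*(z^*)$ and $s_i\in\partial h^*(z_i)$. Define $H$ as in Section 2.2, and define $x_i$ for $i\ge2$ by (4). Suppose that $t\ge2$, that $\partial h(x_t)\ne\emptyset$, and that

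$$\|z_i-z^*\|<\varepsilon/i\quad(1\le i<t),\qquad\|x_i-x^*\|\le R/i\quad(2\le i\le t).$$

Then $H(x_t)\le10\,d\,\varepsilon R/(\gamma t^2)$.

*Proof.* *Step 1: decomposing a subgradient.* Choose $u$ with $z^*+u\in\partial h(x_t)$, and consider the polyhedral cone

$$\mathcal K=\{w:\langle w,v\rangle\ge0\text{ for all }v\in V\text{ with }\langle u,v\rangle\ge0\}.$$

It contains $u$, and it is pointed because $V$ is symmetric and spanning. By Carathéodory's theorem, $u=\sum_j\lambda_jw_j$ with at most $d$ terms, where $\lambda_j>0$ and the $w_j$ are unit vectors on extreme rays of $\mathcal K$. Each $w_j$ is orthogonal to $d-1$ independent vectors of $V$, so $w_j^\perp\in\mathcal L$.

Suppose that $v\in V$ and $\langle w_j,v\rangle>0$. Then $\langle w_j,v\rangle=\operatorname{dist}(v,w_j^\perp)\ge\gamma$. Also $\langle u,v\rangle>0$, since otherwise $-v$ would be a constraint of $\mathcal K$ violated by $w_j$. Hence $\langle w_l,v\rangle\ge0$ for every $l$.

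It follows that, for any $u'=\sum_l\lambda_l'w_l$ with $\lambda'\ge0$, any $x'\in\partial h^*(z^*+u')$ and any $i<t$,

$$\gamma\lambda_j'\ge\varepsilon/i\quad\Longrightarrow\quad\langle w_j,s_i-x'\rangle\le0.\tag{13}$$

Indeed, every $v\in V$ with $\langle w_j,v\rangle>0$ satisfies $\langle z_i-z^*-u',v\rangle<\varepsilon/i-\gamma\lambda_j'\le0$. Such a $v$ cannot occur in the representation (5) of $s_i-x'$.

*Step 2: truncation.* Put $T=\lceil t/2\rceil$, $\Lambda=\varepsilon/(\gamma T)$ and $\lambda_j'=\min\{\lambda_j,\Lambda\}$, and take $u'$ and $x'$ as above. The subgradient inequalities for $H$ give

$$H(x_t)\le H(x')+\langle u,x_t-x'\rangle,\qquad H(x')\le\langle u',x'-x^*\rangle .$$

Adding them, we obtain

$$H(x_t)\le\langle u',x_t-x^*\rangle+\sum_{j:\lambda_j>\Lambda}(\lambda_j-\Lambda)\langle w_j,x_t-x'\rangle.\tag{14}$$

The first term is at most $d\Lambda R/t\le2d\varepsilon R/(\gamma t^2)$.

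*Step 3: the large coefficients.* Fix $j$ with $\lambda_j>\Lambda$, and let $T_j=\lceil\varepsilon/(\gamma\lambda_j)\rceil\le T$. We apply (13) twice.

- With the pair $(u,x_t)$, it gives $\langle w_j,x_t-s_i\rangle\ge0$ for $T_j\le i<t$.
- With the pair $(u',x')$, it gives $\langle w_j,x_t-s_i\rangle\ge\langle w_j,x_t-x'\rangle$ for $T\le i<t$.

Summing with weights $i$ and using (4),

$$(W_t-W_T)\langle w_j,x_t-x'\rangle\le\sum_{i=T_j}^{t-1}i\,\langle w_j,x_t-s_i\rangle=W_{T_j}\langle w_j,x_{T_j}-x_t\rangle\le(T_j-1)R\le\frac{\varepsilon R}{\gamma\lambda_j}.$$

When $T_j=1$ the sum is zero, so $x_1$ plays no role. Since $W_t-W_T\ge W_t/2\ge t^2/8$, each term of the sum in (14) is at most $8\varepsilon R/(\gamma t^2)$. There are at most $d$ such terms. ∎

## Appendix D. Proofs from Section 3

**Proof of Theorem 1.** Take $\alpha=\gamma\mu/(272dL)$. Since $41\cdot272<2^{14}$, the stated $R$ meets the requirement of Lemma 3. In particular $M\le\alpha R$ and $M\le R/4$.

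We show by induction on $t\ge2$ that $\|x_i-x^*\|\le R/i$ for all $i\le t$. This holds for $t=2$ by Property 1.

Assume it for $t$. Lemma 3 gives $B(x_i)\le4L\alpha^2R^2/i^2$ for $2\le i\le t$. By (8),

$$\|z_i-z^*\|<3L\alpha R/i .$$

This also holds for $i=1$, because $\|z_1-z^*\|\le LM$. Property 2 and Lemma 2(c) allow us to apply Lemma 4 with $\varepsilon=3L\alpha R$. Thus

$$\Delta(x_t)=B(x_t)+H(x_t)\le\Big(4\alpha^2+\frac{30d\alpha}\gamma\Big)\frac{LR^2}{t^2}\le\frac{34d\alpha LR^2}{\gamma t^2}=\frac{\mu R^2}{8t^2}.$$

Assumption 2 now gives $\|x_t-x^*\|\le R/(2t)$. Hence

$$\|x_{t+1}-x^*\|\le\frac{t-1}{t+1}\cdot\frac R{2t}+\frac{2M}{t+1}\le\frac R{t+1}.$$

This closes the induction and proves the first two bounds. The third follows from (3), which gives

$$\operatorname{gap}(x_t)\le2M\|z_t-z^*\|+\Delta(x_t).\tag{15}$$

If $f$ is $\mu$-strongly convex, run the proof of Lemma 3 with $b_t=B(x^*+\cdot)$ and $c_k=K^kLM^2$. No hypothesis involving $R$ is then needed.

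- Step 1 gives (12) with $\eta=8\sqrt{Lc_k}/(\gamma(t+1))$, since $LM\le\sqrt{Lc_k}$.
- In Step 2, strong convexity gives $m_{t+1}(S)-m_{t+1}(S')\le\eta^2/(2\mu)$. The contradiction follows from $W_{t+1}\eta^2/(2\mu)<16Lc_k/(\gamma^2\mu)\le c_{k+1}-c_k$.
- Step 3 is unchanged.

Therefore $B(x_t)\le4c_d/t^2$ for $t\ge2$. Lemma 4, with $\varepsilon=3\sqrt{Lc_d}$ and with $\sqrt{8c_d/\mu}$ in place of $R$, yields

$$\Delta(x_t)\le\frac{89d}\gamma\sqrt{\frac L\mu}\,\frac{c_d}{t^2}\le\frac{22\,d\,K^{d+1/2}LM^2}{t^2}.\qquad∎$$

**Proof of Theorem 2.** Here $C$ denotes uniform constants. Let $h_A$ and $\bar h_A$ be the penalty and the lifted penalty built from $\phi$ and the atoms $A\mathcal P_0$. Then $h_A(y)=\min\{h(x):Ax=y\}$. Consequently $s\in\partial h^*(A^\top\zeta)$ implies

$$As\in\partial h_A^*(\zeta),\qquad(As,\kappa(s))\in\partial\bar h_A^*(\zeta,0).\tag{16}$$

So the points $y_t=Ax_t$ are gCGM iterates for $g+h_A$, and $y^*$ minimizes this function. Its error at $y$ is at least $G(y)$, so (9) gives Assumption 2 on the ball of radius $\|A\|M$.

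The proof of Theorem 1 uses $M$ only to bound the distances of the iterates and oracle outputs from the minimizer. It therefore applies with $\|A\|M$ in place of $M$. With $\zeta_t=-\nabla g(y_t)$, we obtain

$$\|y_t-y^*\|+\|\zeta_t-\zeta^*\|+\|z_t-z^*\|\le C/t\qquad(t\ge1).\tag{17}$$

It remains to control $h(x_t)$, which may exceed $h_A(y_t)$. Put $\xi_i=\kappa(s_i)$, $\xi^*=\kappa(x^*)$ and

$$\bar\xi_t=W_t^{-1}\sum_{i<t}i\,\xi_i\ \ge\ \kappa(x_t).$$

By Lemma 2(b), Property 1 and (17),

$$|\sigma^*\xi_i-\langle z^*,s_i\rangle|=|\xi_i(\sigma^*-\sigma(z_i))+\langle z_i-z^*,s_i\rangle|\le C/i .$$

Average with weights $i$ and use $\sigma^*\xi^*=\langle z^*,x^*\rangle$. This gives

$$|\sigma^*(\bar\xi_t-\xi^*)-\langle\zeta^*,y_t-y^*\rangle|\le C/t.$$

Since $\sigma^*>0$, it follows that $|\bar\xi_t-\xi^*|\le C/t$.

Now apply Lemma 4 to $\bar h_A$ on $\mathbb R^{n+1}$. The dual points are $(\zeta_i,0)$, the oracle outputs are $(As_i,\xi_i)$, and their averages are $(y_t,\bar\xi_t)$. The reference points are $(y^*,\xi^*)$ and $(\zeta^*,0)$. The hypotheses follow from Property 2, (16) and the bounds above. For the subgradient hypothesis, take $(0,\nu)$ with $\nu\in\partial\phi(\bar\xi_t)$, which exists by Lemma 2(c). We conclude that

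$$H(x_t)\le\phi(\bar\xi_t)-\phi(\xi^*)-\langle\zeta^*,y_t-y^*\rangle\le C/t^2.$$

Finally $B(x_t)=G(y_t)\le\frac{L_g}2\|y_t-y^*\|^2\le C/t^2$, and (15) bounds the gap. ∎

**Proof of Lemma 1.** Weak Fenchel duality [4] gives $\Delta\le\operatorname{rgap}$. The choice $k=1$, $\tau=1$ gives $\operatorname{rgap}\le\operatorname{gap}$.

Put $\epsilon=\|\zeta-\zeta^*\|$. By (8), and because $\ell_p(A^\top\zeta)=\max_{q\in\bar{\mathcal P}_0}\langle\zeta,A(q-p)\rangle$,

$$\epsilon^2\le2L_g\Delta(x),\qquad|\ell_p(A^\top\zeta)-\ell_p(z^*)|\le D\epsilon.\tag{18}$$

*Step 1: choosing $k$.* Write $\Pi_E$ for the orthogonal projection onto $E$. By equivalence of norms, there is $\beta\ge1$, depending only on $A\mathcal P_0$, such that

$$\|\Pi_{\operatorname{span}U}\,w\|\le\frac\beta D\max_{v\in U}|\langle w,v\rangle|$$

for all $w$ and for each of the finitely many nonempty sets $U\subseteq A(\bar{\mathcal P}_0-\bar{\mathcal P}_0)$. For $j=0,\dots,n+1$, let

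$$I_j=\{p\in\bar{\mathcal P}_0:\ell_p(A^\top\zeta)\le\beta^jD\epsilon\},\qquad E_j=\operatorname{span}\{A(p-p_1):p\in I_j\}.$$

These are $n+2$ nested subspaces of $\mathbb R^n$, so $E_j=E_{j+1}$ for some $j\le n$. The point $\zeta'=\zeta-\Pi_{E_j}\zeta$ equals $\zeta^k$ for $k=|I_j|$, and $\|\zeta'-\zeta\|\le\beta^{j+1}\epsilon$.

At $\zeta'$, all points of $I_{j+1}$ tie with $p_1$. Any other $p\in\bar{\mathcal P}_0$ satisfies

$$\langle\zeta',A(p_1-p)\rangle>\beta^{j+1}D\epsilon-D\|\zeta'-\zeta\|\ge0.$$

So every point of $I_{j+1}$ has zero slack at $A^\top\zeta'$. By (18), this includes all of $\mathcal S^*$. Also $\|\zeta'-\zeta^*\|\le\epsilon':=2\beta^{n+1}\epsilon$.

*Step 2: choosing $\tau$.* For a sufficiently small uniform $c$, the condition $\Delta(x)\le c$ and (18) give

$$|\sigma(A^\top\zeta')-\sigma^*|\le D\epsilon'\le\sigma^*/2.$$

Put $\tau=\sigma^*/\sigma(A^\top\zeta')$ and $\hat\zeta=\tau\zeta'$. Then $0<\tau\le2$ and $|\tau-1|\le2D\epsilon'/\sigma^*$, so

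$$\|\hat\zeta-\zeta^*\|\le2\epsilon'\big(1+D\|\zeta^*\|/\sigma^*\big).\tag{19}$$

We have $\sigma(A^\top\hat\zeta)=\sigma^*$, and this value is attained at every atom of $\mathcal S^*$. By Lemma 2(b), $x^*$ is supported on $\mathcal S^*$, and so

$$\langle\hat\zeta,y^*\rangle=\sigma^*\kappa(x^*)=h(x^*)+\phi^*(\sigma^*).$$

Therefore

$$F(x^*)-J(\hat\zeta)=g(y^*)+g^*(-\hat\zeta)+\langle\hat\zeta,y^*\rangle=\sup_y\ \langle\zeta^*-\hat\zeta,y-y^*\rangle-G(y).$$

Decrease $c$ so that the right side of (19) is at most $\mu_gr/2$. By (9), the supremum is then at most $\|\hat\zeta-\zeta^*\|^2/(2\mu_g)$. By (18) and (19), this is at most a uniform multiple of $\Delta(x)$. The lemma follows from $\operatorname{rgap}(x)\le\Delta(x)+F(x^*)-J(\hat\zeta)$. ∎

**Proof of Theorem 3.** The inequalities (18) use only convexity and smoothness of $g$. They show that all minimizers share the same $z^*$. By Lemma 2(b), their supports lie in $\mathcal S^*$.

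Let $r_t=D\sqrt{2L_g\operatorname{rgap}(x_t)}$. From (18) and $\Delta\le\operatorname{rgap}$,

$$|\ell_p(z_t)-\ell_p(z^*)|\le r_t .$$

So no atom of $\mathcal S^*$ satisfies (7), and the rule is safe.

An atom outside $\mathcal S^*$ has $\ell_p(z_t)\ge\delta-r_t$, so it is deleted as soon as $2r_t<\delta$. Under Assumption 3, Theorem 2 and Lemma 1 give uniform constants $t_0$ and $C_0$ such that $r_t\le C_0/t$ for $t\ge t_0$. Hence $\mathcal S_t=\mathcal S^*$ for all $t>\max\{t_0,2C_0/\delta\}$. ∎

## References

1. E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Math. Oper. Res.*, 2005.
2. F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.
3. H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. AMS*, 1970.
4. J. M. Borwein and A. S. Lewis. *Convex Analysis and Nonlinear Optimization*. Springer, 2006.
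5. D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. AMS*, 2011.
6. L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
7. L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. *Pacific J. Optim.*, 2012.
8. O. Fercoq, A. Gramfort and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.
9. A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. *NIPS*, 2010.
10. T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127.
11. T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342.
12. T. Harks and J. Prochno. High-dimensional geometry and smoothed complexity of Frank–Wolfe dynamics. arXiv:2612.49211.
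13. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
14. S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank–Wolfe optimization variants. *NIPS*, 2015.
15. M. Massias, A. Gramfort and J. Salmon. Celer: a fast solver for the Lasso with dual extrapolation. *ICML*, 2018.
16. E. Ndiaye, O. Fercoq and J. Salmon. Screening rules and its complexity for active set identification. arXiv:2009.02709.
17. R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
18. Y. Sun and F. Bach. Safe screening for the generalized conditional gradient method. arXiv:2002.09718.
19. Y. Sun and F. Bach. Screening for a reweighted penalized conditional gradient method. arXiv:2107.01106.
20. E. Wirth, T. Kerdreux and S. Pokutta. Acceleration of Frank–Wolfe algorithms with open-loop step-sizes. *AISTATS*, 2023.
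21. E. Wirth, J. Peña and S. Pokutta. Accelerated affine-invariant convergence rates of the Frank–Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096.
22. R. Zhao. On the convergence rate of the duality gap in the generalized Frank–Wolfe method under the weak growth condition. arXiv:2608.23767.
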